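\documentclass[a4paper,11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A short proof of the rate of convergence of nonparametric cost-sensitive active learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cost-sensitive classification, each possible prediction has its own price. Ndjia Njike and Siebert proposed a tree-based active learner for this problem, with a rate of convergence that depends on the probability $\tau$ of a tie for the best label. We prove this rate, for the same algorithm, by a single comparison of volumes. Each queried cell is lifted to a box in one more dimension. The boxes are disjoint, and they lie above both the margin and the final error. No count of active cells and no estimate of the depth of the tree are needed. We also correct two points in the original statement: the bias term must contain the H\"older constant, and a bound that holds down to $\tau=0$ needs the lower bound on cell masses that the original proof uses. We show that the statement is false without either correction.
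\end{abstract}

\section{Introduction}
\label{sec:intro}
In many applications, asking an expert about an instance is far more expensive than collecting the instance. An \emph{active} learner therefore chooses where to ask. When some mistakes matter more than others, it should ask what each prediction would cost, and aim for the label of smallest expected cost. This is \emph{cost-sensitive} classification \citep{elkan}.

\citet{NS} studied this problem for $\alpha$-H\"older expected costs on $[0,1]^d$, under a margin condition of exponent $\beta$ that allows ties on a set of mass $\tau$. Their main result (their Theorem 4.5) is that, up to logarithmic factors, $n$ interactions give an excess cost of order
\[
\max\Big\{(\tau/n)^{\frac{\alpha(\beta+1)}{2\alpha+d}},\ (1/n)^{\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}}\Big\}.
\]
Their proof takes seven lemmas. It counts the active cells at each depth, sums these counts, deduces how deep the tree must grow, and converts that depth into an error bound in each of two regimes.

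In this paper, we bound the budget directly in terms of the largest pointwise error of the final classifier. Both regimes then come from one elementary integral. The only outside result used is Hoeffding's inequality.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:contrib} lists our contributions. Section~\ref{sec:algo} recalls the algorithm and states the results, and Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is in Section~\ref{sec:proof-upper}. Sections~\ref{sec:proof-lower} and~\ref{sec:proof-L} justify the two corrections and are not used in that proof.

\section{Related works}
\label{sec:related}
\textbf{Active learning.} Under the smoothness and margin assumptions of \citet{AT}, rates for problems without ties were obtained by \citet{minsker} and \citet{LCK}. \citet{KYZ} introduced the refined margin condition and proved a two-term bound of the above form for multi-class classification; see also \citet{YZK}. Their analysis too goes through an estimate of the depth that the algorithm reaches.

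\textbf{Active learning for cost-sensitive classification.} The algorithm of \citet{NS} combines the tree search of \citet{SGJ} with the label elimination of \citet{KAHDL}. We reprove four elementary facts from the analysis of \citet{NS}: the confidence intervals are valid, optimal labels survive, surviving labels are nearly optimal, and the current uncertainty bounds the final error. They use the last fact once, at the deepest refinement. We use it at every queried cell, and this makes the depth irrelevant.

\textbf{Integral bounds for subdivision algorithms.} Bounding the work of an adaptive algorithm by an integral is an established idea. It appears in \citet{HJL} for Lipschitz optimization on an interval, and as \emph{continuous amortization} in \citet{BKY}. \citet{BCG} obtain such a bound in any dimension by way of a sum of packing numbers. For noisy evaluations, see \citet{MG}, \citet{PP} and \citet{zhao}. Our Lemma~\ref{lem:volume} is an inequality of this family. We obtain it directly, using the Whitney boxes familiar from harmonic analysis.

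\section{Contributions}
\label{sec:contrib}
The algorithm and its rate are due to \citet{NS}. We add the following.
\begin{itemize}
\item We prove the rate by a volume argument, with the same logarithmic factor and the same confidence level. The proof needs no upper bound on the density, and it covers $\alpha\beta<2\alpha+d$ instead of $\alpha\beta\le d$.
\item We clarify the role of the marginal distribution. For fixed $\tau>0$, no assumption on it is needed. Under a lower bound on cell masses, the result holds for all $\tau\ge0$ with a constant independent of $\tau$. Under the density assumption as originally printed, the claim for $\tau=0$ fails for every learner.
\end{itemize}

\section{Algorithm}
\label{sec:algo}
\subsection{Setting}
Let $\mathcal X=[0,1]^d$ with the Euclidean distance, and let $\mathcal Y=\{1,\dots,M\}$ with $M\ge2$. A pair $(X,c)$ has law $P$ on $\mathcal X\times[0,1]^M$, and $f(x;y)=\mathbb E(c(y)\mid X=x)$. An \emph{interaction} at $x$ draws a fresh cost vector from the conditional law at $x$, with mean $f(x;\cdot)$, and reveals the requested coordinates. The gap of a label and the excess cost of a classifier $g$ are
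\[
\Delta(x,y)=f(x;y)-\min_{y'}f(x;y'),\qquad
\varepsilon_{cs}(g)=\int\Delta(x,g(x))\,dP_X(x).
\]
Let $\Delta(x)$ be the smallest positive gap at $x$, or $+\infty$ if there is none. Let $\Delta'(x)$ be the second smallest of the $M$ gaps, so that $\Delta'(x)=0$ when the best label is not unique.

\subsection{The model}
The learner has a binary tree of measurable \emph{cells}. The root is $\mathcal X$, and every cell is the disjoint union of its two children. A cell $A$ of depth $h$ has a center $x_A$, and
\begin{equation}\label{eq:balls}
B(x_A,\nu_1\rho^h)\subset A\subset B(x_A,\nu_2\rho^h).
\end{equation}
Here $0<\rho<1$, $0<\nu_1\le1\le\nu_2$, and balls are taken inside $\mathcal X$. In particular, $A$ has volume at least $(\nu_1/\sqrt d)^d\rho^{hd}$.

\subsection{Overall description of the algorithm}
\label{sec:description}
We restate Algorithm 1 of \citet{NS}, with a budget of $n$ interactions. It uses a sampling radius $V(k)$ and a bias term $B_h$, both given in \eqref{eq:radii}.

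Each \emph{current} cell $A$ holds a counter $N_A$, a set of \emph{candidate} labels, and an interval $[\ell_y,u_y]$ for each candidate $y$. The cell is \emph{classified} if it has a single candidate. Its \emph{uncertainty} is
\[
I(A)=\min_y u_y-\min_y\ell_y,
\]
the minima being over its candidates. At the start only the root is current, with counter $0$, all labels as candidates, and all intervals equal to $\mathbb R$. The following is repeated until $n$ interactions have been made or all current cells are classified.
\begin{enumerate}
\item Select an unclassified current cell $A$ of largest uncertainty. Let $h$ be its depth.
\item If $V(N_A)\le2B_h$, \emph{refine} $A$: replace it by its children, which copy its candidates and intervals and start with counter $0$.
\item Otherwise \emph{query} $A$: request the costs of its candidates at $x_A$, and increase $N_A$ by one. For each candidate $y$, let $\hat f_y$ be the mean of its $N_A$ costs observed in $A$, and intersect $[\ell_y,u_y]$ with
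\[
\big[\hat f_y-V(N_A)-B_h,\ \hat f_y+V(N_A)+B_h\big].
\]
Then delete every candidate $y$ with $\ell_y>\min_{y'}u_{y'}$.
\end{enumerate}
On each final cell, $\hat g_n$ predicts a candidate with smallest $u_y$. Ties are broken by a fixed rule. If an interval ever becomes empty, which Lemma~\ref{lem:event} shows to be unlikely, the run stops with an arbitrary output.

\begin{rem}
A learner who knows that a cell is $P_X$-null may \emph{drop} it, together with its descendants, and predict anything there. The original algorithm drops nothing. Our proof covers both versions.
\end{rem}

\subsection{Analysis of the algorithm}
Let $\omega$ be the largest pointwise error of $\hat g_n$, and let $p=2+d/\alpha$. The proof answers two questions.

\textbf{Where can a query be made?} Suppose that a cell is queried when its intervals have length of order $s$. Two labels still compete there, so $\Delta'\lesssim s$ on the cell. No unclassified cell is more uncertain, so $\omega\lesssim s$ as well.

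\textbf{How many queries fit there?} Such a cell has mass at least of order $s^{d/\alpha}$ and receives at most about $s^{-2}$ queries. Up to a logarithm, its cost is therefore at most a constant times its mass times $s^{-p}$. This product is the measure, under $P_X\otimes p\,s^{-p-1}ds$, of a box placed above the cell at height about $s$. The boxes are disjoint, so the budget is controlled by the measure of the region above the graph of $\max(\omega,\Delta')$.

\subsection{Theoretical results}
\subsubsection{Assumptions}
\begin{ass}[H\"older smoothness]\label{ass:holder}
For some $\alpha\in(0,1]$ and $L>0$, we have $|f(x;y)-f(z;y)|\le L\|x-z\|^\alpha$ for all $x,z\in\mathcal X$ and $y\in\mathcal Y$.
\end{ass}

\begin{ass}[Refined margin]\label{ass:margin}
For some $\beta,C_\beta,C'_\beta\ge0$ and $\tau\in[0,1]$, and for all $s>0$,
\[
P_X(\Delta\le s)\le C_\beta s^\beta,\qquad P_X(\Delta'\le s)\le\tau+C'_\beta s^\beta.
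\]
\end{ass}

\begin{ass}[Cell mass]\label{ass:mass}
For some $\kappa>0$, every cell $A$ that is not dropped satisfies $P_X(A)\ge\kappa\rho^{hd}$, where $h$ is its depth.
\end{ass}

Assumption~\ref{ass:mass} holds if $P_X$ has a density bounded away from zero on $\mathcal X$. When null cells are dropped, it is the tree version of the strong density condition of \citet{LCK} and \citet{KYZ}. \citet{NS} mention this inequality after their Assumption 4.3 and use it in the proof of their Lemma A.4. Their printed assumption, however, only asks for a density $p_X$ with
\begin{equation}\label{eq:printed}
\mu_{\min}\le p_X\le\mu_{\max}\quad\text{on }\{p_X>0\},
\end{equation}
and this allows a cell to meet the support in an arbitrarily small set.

\subsubsection{Specific choice of confidence bounds}
We set $V(0)=+\infty$ and, for $k\ge1$ and $h\in\mathbb Z$,
\begin{equation}\label{eq:radii}
\Lambda=\log(2n^3M),\qquad V(k)=\sqrt{\frac{\Lambda}{2k}},\qquad B_h=\max(L,1)\,(\nu_2\rho^h)^\alpha.
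\end{equation}
A cell is thus queried before it is refined, so the algorithm terminates. For $L\le1$, these are exactly the choices of \citet{NS}. For $L>1$ we restore the factor $L$, which their $B_h$ omits. Without it the algorithm is not even consistent (Section~\ref{sec:proof-L}).

\subsubsection{Rate of convergence}
\begin{theo}[Rate of convergence]\label{theo:upper}
Let Assumptions~\ref{ass:holder} and~\ref{ass:margin} hold with $\alpha\beta<2\alpha+d$. Suppose that
\[
\text{(a) Assumption~\ref{ass:mass} holds,}\qquad\text{or}\qquad\text{(b) $\tau>0$, with $P_X$ arbitrary.}
\]
There is a constant $c_{cs}$ such that, for all $\delta\in(0,\frac12)$ and $n\ge1/\delta$, the algorithm of Section~\ref{sec:description} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\varepsilon_{cs}(\hat g_n)\le
\begin{cases}
\Big(\dfrac{c_{cs}\,\tau\log(2n^3M)}{n}\Big)^{\frac{\alpha(\beta+1)}{2\alpha+d}}&\text{if }\tau\ge\tau_0,\\[3mm]
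\Big(\dfrac{c_{cs}\log(2n^3M)}{n}\Big)^{\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}}&\text{if }\tau\le\tau_0,
\end{cases}
\end{equation}
where $\tau_0=\big(c_{cs}\log(2n^3M)/n\big)^{\frac{\alpha\beta}{2\alpha+d-\alpha\beta}}$. The constant depends only on $d,\rho,\nu_1,\nu_2,\alpha,L,\beta,C_\beta,C'_\beta$, together with $\kappa$ in case (a) and $\tau$ in case (b).
\end{theo}

Case (a) is Theorem 4.5 of \citet{NS} under the hypothesis that their proof uses, with a constant independent of $\tau$. Their statement chooses the constant after all the parameters, so case (b) also gives it under \eqref{eq:printed} alone, for every $\tau>0$.

\subsubsection{Lower bounds}
There remains the case $\tau=0$ under \eqref{eq:printed} alone, and there the claimed rate is false. The next result adapts the lower bound of \citet{LCK} for unrestricted marginals.

\begin{theo}[Lower bound without the cell mass assumption]\label{theo:lower}
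Let $M=2$, $0<\alpha\le1$, $0<\alpha\beta\le d$, $L\ge1$, $C_\beta,C'_\beta>1$, $0<\mu_{\min}\le1<\mu_{\max}$ and $\tau\in[0,1]$. There is $\gamma>0$, independent of $n$ and $\tau$, with the following property. For every learner making at most $n$ interactions, some $P$ satisfying Assumptions~\ref{ass:holder} and~\ref{ass:margin} and condition \eqref{eq:printed} has
\[
\mathbb E\,\varepsilon_{cs}(\hat g_n)\ge\gamma\,n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}.
\]
\end{theo}

If \eqref{eq:rate} held on this class with $\tau=0$, then taking $\delta=1/n$ would bound the expected excess cost by the second line of \eqref{eq:rate} plus $1/n$. Both terms are of smaller order than the lower bound, since $\beta>0$ and $\alpha(\beta+1)<2\alpha+d$. For $\mu_{\max}>1$, Theorem~\ref{theo:lower} also implies Theorem 4.6 of \citet{NS}, whose right-hand side is at most a constant times $n^{-\alpha(\beta+1)/(2\alpha+d)}$.

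\section{Conclusion and perspectives}
\label{sec:conclusion}
The rate of Ndjia Njike and Siebert follows from one inequality at each queried cell and one comparison of volumes. Its two regimes are the integrals of the two terms of the margin assumption. The inequality behind it, Lemma~\ref{lem:volume}, holds for each smooth problem without any margin assumption. We have not examined how close it is to optimal for an individual problem.

\appendix
\section{Missing proofs}
\subsection{Notations}
We write
\[
p=2+\frac d\alpha,\qquad s_h=12B_{h-1}=s_0\rho^{\alpha h},\qquad
\omega=\sup_z\Delta(z,\hat g_n(z)).
\]
The supremum is over the points of the final cells, which cover $\mathcal X$ up to a $P_X$-null set. Note that $\Lambda\ge1$, $B_h\ge\rho^{\alpha h}$ and $s_0\ge1$.

\subsection{Proof of Theorem~\ref{theo:upper}}
\label{sec:proof-upper}
Let $E$ be the event that, throughout the run, $\ell_y\le f(x;y)\le u_y$ for every current cell, every candidate $y$ of that cell and every point $x$ in it.

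\begin{lem}\label{lem:event}
We have $\mathbb P(E)\ge1-1/n$.
\end{lem}
\begin{proof}
Draw in advance, independently for each cell $A$, the $n$ cost vectors that successive queries of $A$ would use. Call $A$ \emph{bad} if, for some $k\le n$ and some label $y$, the mean of the first $k$ costs of $y$ differs from $f(x_A;y)$ by more than $V(k)$. By Hoeffding's inequality, this has probability at most $2nMe^{-\Lambda}=n^{-2}$. Whether $A$ is ever queried depends only on the vectors of the other cells. Hence a bad cell is queried with probability at most $n^{-2}\sum_A\mathbb P(A\text{ is queried})\le1/n$.

If no bad cell is queried, each new interval in step 3 contains $f(x;y)$ for all $x\in A$, because $|f(x;y)-f(x_A;y)|\le B_h$. Intersecting and copying intervals preserve this property.
\end{proof}

\begin{lem}\label{lem:query}
On $E$, if a cell $A$ of depth $h$ is queried, then $\max(\omega,\Delta'(x))\le s_h$ for all $x\in A$.
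\end{lem}
\begin{proof}
All gaps are at most $1\le s_0$, so let $h\ge1$. Consider the state just before a query of $A$. The parent of $A$ was refined with $V\le2B_{h-1}$, so every interval of $A$ has length at most $6B_{h-1}=s_h/2$. Applying this to the interval with smallest $\ell_y$ gives $I(A)\le s_h/2$. A label that is optimal at a point $x$ is never deleted from a cell containing $x$, since deleting $y$ requires $f(x;y)\ge\ell_y>u_{y'}\ge f(x;y')$ for some $y'$.

Let $x\in A$. The candidates of $A$ include a label optimal at $x$ and at least one other label. By the deletion rule their intervals meet, so $\Delta'(x)\le s_h$.

Now let $z$ be a point of a final cell, and let $D$ be the current cell containing $z$. If $D$ is classified, its candidate is optimal at $z$ and is the final prediction, so $\Delta(z,\hat g_n(z))=0$. Suppose that $D$ is unclassified. The smallest upper endpoint in the cell containing $z$ never increases during the run, because a label attaining it passes the deletion test. Thus $f(z;\hat g_n(z))$ is at most the smallest upper endpoint of $D$. Also, $\min_yf(z;y)$ is at least the smallest lower endpoint of $D$. Since $A$ was selected,
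\[
\Delta(z,\hat g_n(z))\le I(D)\le I(A)\le s_h/2.\qedhere
\]
\end{proof}

\begin{lem}[Comparison of volumes]\label{lem:volume}
Let $Q$ be a probability measure on $\mathcal X$ that satisfies Assumption~\ref{ass:mass} in place of $P_X$, and let $K=2s_0^p/(\kappa(1-\rho^{\alpha p}))$. On $E$, either $\omega=0$ or
\begin{equation}\label{eq:volume}
n\le K\Lambda\int_\omega^\infty Q(\Delta'\le s)\,\frac{p\,ds}{s^{p+1}}.
\end{equation}
\end{lem}
\begin{proof}
If $\omega>0$, some final cell is unclassified. The budget has then been spent, so the final counters of the queried cells sum to $n$.

Give $\mathcal X\times(0,\infty)$ the measure $\lambda=Q\otimes p\,s^{-p-1}ds$. To each queried cell $A$ of depth $h$, attach the box
\[
\widehat A=A\times[s_h,s_{h-1}).
\]
These boxes are disjoint: cells of equal depth are disjoint, and different depths give disjoint intervals. By Lemma~\ref{lem:query}, they all lie in the region $\{(x,s):s\ge\max(\omega,\Delta'(x))\}$, whose measure is the integral in \eqref{eq:volume}. It therefore suffices to check that $N_A\le K\Lambda\,\lambda(\widehat A)$. The cell is queried only while $V(N_A)>2B_h$, and $\alpha p=2\alpha+d$. Hence
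\[
N_A\le1+\frac{\Lambda}{8B_h^2}\le2\Lambda\rho^{-2\alpha h},
\qquad
\lambda(\widehat A)=Q(A)\,\frac{1-\rho^{\alpha p}}{s_h^{p}}\ge\frac2K\,\rho^{-2\alpha h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
We work on $E$, which has probability at least $1-\delta$. If $\omega=0$, the excess cost is zero. Otherwise we claim that, for a constant $c_0$,
\begin{equation}\label{eq:budget}
n\le c_0\Lambda\max\big(\tau\omega^{-p},\ \omega^{-(p-\beta)}\big).
\end{equation}
In case (a), take $Q=P_X$. Since $\beta<p$, Assumption~\ref{ass:margin} bounds the integral in \eqref{eq:volume} by $\tau\omega^{-p}+\frac{pC'_\beta}{p-\beta}\omega^{-(p-\beta)}$, so $c_0=K(1+\frac{pC'_\beta}{p-\beta})$ works. In case (b), take for $Q$ the Lebesgue measure, with $\kappa=(\nu_1/\sqrt d)^d$. The integral is at most $\omega^{-p}$, so $c_0=K/\tau$ works.

At almost every $x$ where $\hat g_n$ is not optimal, $\Delta(x)\le\Delta(x,\hat g_n(x))\le\omega$. Thus $\varepsilon_{cs}(\hat g_n)\le\omega P_X(\Delta\le\omega)\le C_\beta\omega^{\beta+1}$. Solving \eqref{eq:budget} for $\omega$ and setting $c_{cs}=c_0\max(1,C_\beta)^p$ gives
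\[
\varepsilon_{cs}(\hat g_n)\le\max\bigg\{\Big(\frac{c_{cs}\tau\Lambda}{n}\Big)^{\frac{\beta+1}{p}},\ \Big(\frac{c_{cs}\Lambda}{n}\Big)^{\frac{\beta+1}{p-\beta}}\bigg\}.
\]
The first term increases with $\tau$ and equals the second at $\tau=\tau_0$. This is \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}
\label{sec:proof-lower}
We use Assouad's method \citep[Chapter 2]{tsybakov} with many bumps of very small mass, as in \citet{AT} and \citet{LCK}.

\medskip\noindent\textbf{1. Construction.}
Fix $R\in(0,\frac14]$ and then $\eta>0$ so small that
\[
R^\alpha\le\tfrac14,\quad \frac1{1-(2R)^d}\le\min(2,\mu_{\max}),\quad
\eta\le(R/2)^d,\quad 1+2\eta\le\min(C_\beta,C'_\beta).
\]
Put $q=\lceil n^{1/(2\alpha+d)}\rceil$, $m=q^d$, $r=R/q$ and $b=(r/4)^\alpha$. Then $b\le\frac14$ and $nb^2\le m/16$. Cut $[0,R]^d$ into $m$ cubes of side $r$, with interiors $D_1,\dots,D_m$. Let $S_i$ be the cube concentric with $D_i$ of volume $v=\eta b^\beta/m\le(r/2)^d$. Write $|x|=\max_jx_j$ and, for $\sigma\in\{-1,1\}^m$, set
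\[
w_\sigma(x)=\min\{|x|,2(|x|-R)_+\}+\sum_{i=1}^m\sigma_i\min\{\dist(x,\mathbb R^d\setminus D_i),r/4\}
\]
and $\psi_\sigma=\sign(w_\sigma)|w_\sigma|^\alpha$. Under $P_\sigma$, the instance is uniform on $\{x\in\mathcal X:|x|\ge2R\}\cup\bigcup_iS_i$. At any $x$, the cost $c(1)$ is Bernoulli with mean $(1+\psi_\sigma(x))/2$, and $c(2)=1-c(1)$.

\medskip\noindent\textbf{2. The assumptions.}
On the support, the density lies between $1$ and $\min(2,\mu_{\max})$, so \eqref{eq:printed} holds.

The summands of $w_\sigma$ are $2$-Lipschitz and are nonzero on disjoint open subsets of $\mathcal X$. A segment joining two of these sets contains a point where all summands vanish, so $w_\sigma$ is $2$-Lipschitz. The map $t\mapsto\sign(t)|t|^\alpha$ is $\alpha$-H\"older with constant $2^{1-\alpha}$. Hence the expected costs $(1\pm\psi_\sigma)/2$ are $\alpha$-H\"older with constant $1\le L$.

On the support, $\Delta=\Delta'=|\psi_\sigma|$. This equals $b$ on $\bigcup_iS_i$, which has mass at most $2\eta b^\beta$, and it equals $|x|^\alpha$ on the rest. Since $d/\alpha\ge\beta$, for $s\le1$ we get
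\[
P_X(|\psi_\sigma|\le s)\le2\eta s^\beta+\frac{(s^{d/\alpha}-(2R)^d)_+}{1-(2R)^d}\le(1+2\eta)s^\beta.
\]
The final bound is trivial for $s>1$. So Assumption~\ref{ass:margin} holds for every $\tau\ge0$.

\medskip\noindent\textbf{3. The risk.}
Let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed, and let $T_i$ be the number of interactions in $D_i$. Let $Z_i(\sigma)$ be the proportion of $S_i$ on which $\hat g_n$ is not optimal for $P_\sigma$. Then $Z_i(\sigma)+Z_i(\sigma^i)=1$, and under $P_\sigma$ we have $\varepsilon_{cs}(\hat g_n)\ge bv\sum_iZ_i(\sigma)$.

The cost distributions for $\sigma$ and $\sigma^i$ agree outside $D_i$. At a point of $D_i$ where $|\psi_\sigma|=a\le b$, their Kullback--Leibler divergence is $a\log\frac{1+a}{1-a}\le3b^2$. By the chain rule, the divergence between the laws of the two runs is at most $3b^2\,\mathbb E_\sigma T_i$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives
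\[
\mathbb E_\sigma Z_i(\sigma)+\mathbb E_{\sigma^i}Z_i(\sigma^i)\ge1-\sqrt{\tfrac32b^2\,\mathbb E_\sigma T_i}.
\]
Average over $i$ and $\sigma$. By concavity of the square root and $\sum_iT_i\le n$, the right-hand side averages to at least $1-\sqrt{3nb^2/(2m)}\ge\frac12$. Hence, for some $\sigma$,
\[
\mathbb E_\sigma\,\varepsilon_{cs}(\hat g_n)\ge\frac{bvm}4=\frac\eta4\,b^{\beta+1}
\ge\frac\eta4\Big(\frac R8\Big)^{\alpha(\beta+1)}n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}.
\]
This proves the theorem.\qed

\subsection{The H\"older constant cannot be omitted}
\label{sec:proof-L}
Suppose that the algorithm uses $B_h=(\nu_2\rho^h)^\alpha$ whatever the value of $L$. Take $d=1$, $M=2$ and $P_X$ uniform. Choose $H$ with $6B_H<1$, let $F$ be the finite set of centers of depth at most $H$, and put $L=2|F|$. Use the deterministic costs
\[
c(1)=\min\{1,L\dist(x,F)\},\qquad c(2)=1-c(1).
\]
They satisfy Assumption~\ref{ass:holder}. For $s<1$, the set $\{|c(1)-c(2)|\le s\}$ has length at most $2|F|s/L=s$. So Assumption~\ref{ass:margin} holds with $\beta=C_\beta=C'_\beta=1$ and any $\tau$.

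Every query at depth at most $H$ returns $(0,1)$. Label $1$ is then kept, and label $2$ is deleted as soon as $V(N_A)+B_h<\frac12$. At depth $H$ this happens before the cell can be refined. For large $n$, the algorithm therefore stops after $O(\log n)$ interactions and predicts $1$ everywhere. But label $2$ is strictly better on $\{\dist(x,F)>1/(2L)\}$, a set of length at least $\frac12$. The excess cost is thus a positive constant independent of $n$.

\end{document}
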